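# WHEN THE LOSS STOPS FALLING: NEAR TIES AND THE PLATEAUS OF THE SIGMOID CONCORDANCE LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sigmoid concordance loss (SCL) is close to one minus the concordance index (C-index) when few comparable pairs are nearly tied. We ask whether optimization can come to rest where this fails. For every survival distribution, score and temperature $\tau$, we prove that the SCL is within $K\sqrt{\Delta/p}$ of one minus the C-index. Here $\Delta$ is the largest decrease of the loss available by moving score values at most $\tau$, $p$ is the probability that a pair is comparable, and $K$ is an absolute constant. Nothing is assumed about the score gaps, and the square root is optimal. We then determine which S-shaped step approximations $F$ allow gradient descent to close the gap between loss and metric. On generic finite populations, with full-rank linear models, the gap closes from almost every start if and only if $-zF'(z)/F''(z)$ is a variogram. The logistic, probit and arctangent steps qualify. Smooth steps with lighter than Gaussian tails do not, and an average of two sigmoids can also fail. For the SCL with $n$ free scores and step size $\eta$, the gap after $t$ steps is asymptotic to $\tau^2n(n^2-1)/(12\eta t)$, with a constant independent of the data.

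## 1 INTRODUCTION

A loss curve is useful when its height says something about the evaluation metric. Anonymous (2027) formalize this as *value-monotonicity*. They show that the SCL equals one minus the C-index up to $O(\tau)$, provided the score gaps have bounded density near zero. Without that proviso the difference can approach one half.

Their models avoid the bad regime in practice, but their theory does not exclude it. They also observe that their theory does not distinguish the sigmoid from other bounded approximations of a step. Both points lead to one question: *can the loss stop falling while near ties keep its value away from the metric, and does the answer depend on the shape of the step?*

There is reason to expect trouble. When survival curves cross, one group can tend to fail before a second, the second before a third, and the third before the first. Widening two gaps of such a cycle helps, while the resulting widening of the third hurts. These forces can balance at finite gaps. We show that the balance is stable for some steps and not for others, and we identify which.

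**Contributions.**

- We bound the gap between the SCL and the metric by the square root of the locally available decrease in the loss (Theorem 1). The exponent is sharp (Proposition 1).
- We characterize the steps for which gradient descent closes that gap (Theorem 2).
- We find the exact asymptotic rate at which it closes for the SCL (Theorem 3).

All statements concern the population loss. Theorem 1 covers any score, however it was produced. Theorems 2 and 3 concern finitely many covariate values and models that can move their scores independently.

## 2 RELATED WORK

**Smoothed concordance.** Sigmoid smoothing of pairwise ranking metrics appears in Yan et al. (2003) and Steck et al. (2007). The value guarantees of Chen et al. (2026) and Anonymous (2027) are small only when near ties are rare. Mao et al. (2023) obtain consistency bounds for the sigmoid by allowing abstention on nearby inputs. Elgui et al. (2023) study consistency for the C-index and exhibit the cycles described above. Theorem 1 allows both near ties and cycles, and does not require the score to be close to a global optimum.

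**Optimizing sums of sigmoids.** The same objective is used for linear ordering (Santucci et al., 2020) and for voting. Lanctot et al. (2025) prove that its global minimizers on a box give a Condorcet winner the top rating, and support gradient descent empirically. An et al. (2026) study the limit $\tau\to0$ and make no claim about the dynamics. We follow the dynamics at fixed $\tau$. Calauzènes & Usunier (2020) show that consistent surrogates for many ranking metrics must have suboptimal valleys. This is compatible with our results, in which the scores may diverge along a suboptimal ordering.

**Tools.** Excluding stable equilibria by a mean-value property is the idea of Earnshaw's theorem in electrostatics. Lemma 1 was suggested by the martingale property of allele frequencies in the Wright-Fisher model. Lee et al. (2016) prove that gradient descent avoids strict saddles. Our saddles may lie at infinity, so we give the classical cone argument directly. A $1/t$ decay for exponentially tailed losses is known on separable data (Soudry et al., 2018), whereas our data need not be separable. We also use Euclidean embeddings (Schoenberg, 1938), the cut norm (Frieze & Kannan, 1999) and a construction in the manner of McGarvey (1953).

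## 3 PLATEAUS OF THE SIGMOID CONCORDANCE LOSS

**Setup.** Let $(X,T,\delta)$ and $(X',T',\delta')$ be independent right-censored observations. The pair is *comparable* if $T<T'$ and $\delta=1$, an event of probability $p>0$. For a risk score $f$, let $Z$ be $f(X)-f(X')$ conditioned on comparability. With $\sigma(z)=1/(1+e^{-z})$, put

$$C(f)=\Pr(Z>0)+\tfrac12\Pr(Z=0),\qquad L_\tau(f)=\mathbb E\,\sigma(-Z/\tau).$$

The quantity to control is the *residual* $R(f)=L_\tau(f)-(1-C(f))$.

**Definition 1** (Local gain). *For $r>0$,*

$$\Delta_r(f)=L_\tau(f)-\inf\big\{L_\tau(f+h\circ f):\ h:\mathbb R\to\mathbb R\text{ Borel},\ \sup|h|\le r\tau\big\}.$$

The map $h$ sees only the output of the model, and it cannot reorder a pair whose gap exceeds $2r\tau$. We say informally that $f$ lies on a plateau when $\Delta_r(f)$ is small.

The analysis starts from an exact identity.

**Lemma 1** (Mean-value identity). *Fix $c\in\mathbb R$, $s>0$ and countably many reals $x_i$. Select each index $i$ independently with probability $\sigma(x_i-c)$. Independently draw one shift, equal to $s$ with probability $\sigma(s)$ and to $-s$ otherwise, and add it to every selected $x_i$. The resulting values $x_i'$ satisfy*

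$$\mathbb E\,\sigma(x_i'-x_j')=\sigma(x_i-x_j)\qquad\text{for all }i,j.$$

This bounded random move therefore preserves the SCL in expectation, whatever the data distribution.

**Theorem 1** (Plateau bound). *There is an absolute constant $K$ such that, for every data distribution, score $f$, temperature $\tau>0$ and $0<r\le1$,*

$$\big|L_\tau(f)-(1-C(f))\big|\ \le\ \frac{K}{r^{2}}\sqrt{\frac{\Delta_r(f)}{p}}.$$

*Proof sketch.* Two moves from Lemma 1 add three-valued noise at no expected cost. Suppose one set of subjects tends to fail before another with nearby scores. Tilting the noise on the two sets then lowers the loss. On a plateau all such tendencies must be weak, so near ties contribute little to the residual, even if they are numerous. Appendix A.3 has the full proof. □

**Proposition 1** (The square root is sharp). *For every $\tau$ and $r$ there is a sequence of uncensored distributions and scores along which $0<R(f)\to0$ and $R(f)^2\ge(\log 2-o(1))\,\Delta_r(f)/r$.*

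**Consequences for a trajectory.** On the class $\{f:\Delta_r(f)\le\Delta\}$ the SCL is $\varepsilon$-value-monotone in the sense of Anonymous (2027), with $\varepsilon=Kr^{-2}\sqrt{\Delta/p}$. Since $0\le L_\tau\le1$, summing Theorem 1 along a run also gives the following.

**Corollary 1.** *If $L_\tau(f_{t+1})\le L_\tau(f_t)-\beta\Delta_r(f_t)$ for all $t$ and some $\beta>0$, then $\sum_tR(f_t)^2\le K^2/(\beta pr^4)$.*

## 4 SELF-CLEARING LINKS

**Links.** A *link* is a $C^2$ distribution function $F$ with $F(z)+F(-z)=1$, with $F''<0$ on $(0,\infty)$, and with $F''(z)\to0$ as $z\to\infty$. Its density is then positive and tends to zero at infinity. Put $L_F(f)=\mathbb E\,F(-Z)$ and define $R$ as before.

Let the covariates take values $1,\dots,n$, with $n\ge2$. Let $w_{ij}$ be the probability that a comparable pair has covariates $(i,j)$, and put $a_{ij}=w_{ij}-w_{ji}$. Then

$$L_F(f)=\tfrac12-\sum_{i<j}a_{ij}\big(F(f_i-f_j)-\tfrac12\big),\qquad R(f)=\sum_{f_i>f_j}a_{ij}F(f_j-f_i).\tag{1}$$

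For a set $S$ of at least two indices, let $L_{F,S}$ retain only the pairs inside $S$. Call $a$, or the distribution, *generic* if every critical point of every $L_{F,S}$ is nondegenerate modulo constant shifts. Almost every antisymmetric matrix is generic (Lemma A3).

Consider a linear model $f=\Phi\theta$ with $\Phi$ of rank $n$, trained by

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=L_F(\Phi\theta),\qquad 0<\eta<1/\Lambda,\tag{2}$$

where $\Lambda=\sup_\theta\|\nabla^2\mathcal L(\theta)\|$. The case $\Phi=I$ gives one free score per covariate value.

**Definition 2** (Self-clearing). *A link is self-clearing if, for every $n$, every generic distribution and every such $\Phi$ and $\eta$, we have $R(\Phi\theta_t)\to0$ for almost every $\theta_0$.*

A function $\gamma:\mathbb R\to[0,\infty)$ is a *variogram* if for all reals $x_1,\dots,x_n$ there are Euclidean vectors with $\|v_i-v_j\|^2=\gamma(x_i-x_j)$. It may be discontinuous at zero. To a link we attach

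$$q(z)=-\frac{F''(z)}{F'(z)},\qquad \gamma_F(z)=\frac{z}{q(z)}\quad(z\ne0),\qquad\gamma_F(0)=0.$$

**Theorem 2** (Classification). *A link $F$ is self-clearing if and only if $\gamma_F$ is a variogram. More precisely:*

*(i) If $\gamma_F$ is a variogram, then for every generic distribution and almost every start, each gap $f_i-f_j$ with $i\ne j$ tends to $+\infty$ or to $-\infty$. The ordering is eventually constant, and the loss decreases to one minus its C-index.*

*(ii) Otherwise, for some generic uncensored distribution, $L_F$ has a nondegenerate local minimum with $R\neq0$. Modulo constant shifts, it attracts an open set of starts.*

*Proof sketch.* A variogram writes the derivative of the loss under rescaling as minus a sum of second derivatives. At a critical point these cannot all be positive. Conversely, if no stable critical point exists, duality supplies an embedding for each configuration of scores. A fixed-point argument makes the embeddings self-similar under translation, and any self-similar family forces $\gamma_F$ to be a variogram. See Appendices A.6 and A.7. □

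In case (ii) the analogue of Theorem 1 fails for small $r$, because the local gain vanishes and the residual does not.

**Theorem 3** (Exact rate). *Take the SCL, a generic distribution and $\Phi=I$. For almost every start,*

$$R(\theta_t)\ \sim\ \frac{\tau^2\,n(n^2-1)}{12\,\eta\,t}\qquad(t\to\infty).$$

*In the final ordering, $a_{ij}>0$ whenever $i$ is immediately above $j$. If the relation $a_{ij}>0$ is transitive, the final ordering therefore maximizes the C-index.*

## 5 EXAMPLES

**Standard links.** Variograms form a convex cone. It contains $\mathbf 1\{z\ne0\}$, realized by orthogonal vectors, and $|z|^\nu$ for $0<\nu\le2$ (Schoenberg, 1938). It also contains $z\coth z-1$, by (A7). This decides the following cases, at every temperature.

| $F'(z)$ proportional to | $\gamma_F(z)$ for $z\neq0$ | Self-clearing |
|---|---|---|
| $\sigma'(z)$ (SCL) | $z\coth(z/2)$ | yes |
| $e^{-z^2/2}$ (probit) | $1$ | yes |
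| $(1+z^2)^{-\nu}$, $\nu>1/2$ | $(1+z^2)/(2\nu)$ | yes |
| $e^{-\lvert z\rvert^\nu}$, $\nu>1$ | $\lvert z\rvert^{2-\nu}/\nu$ | exactly when $\nu\le2$ |

The failure in the last row is an instance of a general limit, proved in Appendix A.7.

**Corollary 2** (The probit is extremal). *If a $C^3$ link is self-clearing and $\kappa=-F'''(0)/F'(0)$, then $F'(z)\ge F'(0)e^{-\kappa z^2/2}$ for all $z$.*

**A trap with three groups.** Let $F(z)=\frac12\sigma(z)+\frac12\sigma(z/10)$. Take $a$ proportional to the cycle $a_{12}=a_{23}=1/F'(4)$, $a_{31}=1/F'(8)$. The score $(8,4,0)$ is critical. In terms of the changes $y_1,y_2$ of its adjacent gaps, the Hessian is proportional to

$$q(4)(y_1^2+y_2^2)-q(8)(y_1+y_2)^2.$$

This is positive definite, since $q(4)>0.41$ and $q(8)<0.06$. The residual is proportional to $2F(-4)/F'(4)-F(-8)/F'(8)\approx5.8$, so it is nonzero.

**Smaller families of moves do not suffice.** Let $\tau=1$, $a_{13}=-2a_{12}=-2a_{23}>0$ and $f=\theta(1,0,-1)$. Then $C=\frac12$ for every $\theta$, while $L_1=\frac12-a_{13}(\sigma(2\theta)-\sigma(\theta))$ has a minimum below $\frac12$ at finite $\theta$. So optimality under rescaling does not make the residual vanish.

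Monotone recalibration is also insufficient. For two groups with $a_{12}>0$ and $f=(0,\epsilon)$, the gain from nondecreasing maps vanishes as $\epsilon\downarrow0$, while $|R|\to a_{12}/2$.

## 6 DISCUSSION

Near ties can separate the SCL from the metric only while a small adjustment of the scores would still lower the loss. This depends on the shape of the step. Two links can satisfy the same $O(\tau)$ approximation bound and differ in whether training ever makes the approximation accurate. A step that saturates faster than the probit can hold near ties in place permanently.

Several limits remain. We have not optimized $K$ or the powers of $r$ and $p$, and we give no algorithm for certifying that $\Delta_r$ is small. A plateau within a restricted architecture need not be a plateau in the sense of Definition 1. Theorems 2 and 3 do not cover weight decay, adaptive optimizers or nongeneric distributions. With cycles, the final ordering need not be the most concordant one.

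## REPRODUCIBILITY STATEMENT

Appendix A contains the complete proofs. No experiments were run, and the numbers in Section 5 are evaluations of the displayed formulas.

## A THEORETICAL RESULTS AND PROOFS

### A.1 Setup

For the SCL we divide scores by $\tau$ and write $L=L_1$. The letter $K$ denotes absolute constants that may change between lines.

Suppose $f(X)$ takes countably many values $x$, with masses $\mu_x>0$. Let $w_{xy}\le\mu_x\mu_y/p$ be the probability that a comparable pair has scores $(x,y)$, and put $a_{xy}=w_{xy}-w_{yx}$. Then $|a_{xy}|\le\mu_x\mu_y/p$. Since $\sigma(z)+\sigma(-z)=1$,

$$L(f+h\circ f)=\tfrac12-\tfrac12\sum_{x,y}a_{xy}\,\sigma(x+h_x-y-h_y),\qquad R(f)=\sum_{x>y}a_{xy}\,\sigma(y-x).\tag{A1}$$

All sums converge absolutely.

### A.2 The mean-value identity

*Proof of Lemma 1.* Let $i\ne j$ and $z=x_i-x_j$. The gap changes only if exactly one of the two indices is selected. Selecting only $i$ is $e^z$ times as likely as selecting only $j$. With $D_\pm=\sigma(z\pm s)-\sigma(z)$, the expected change is therefore proportional to

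$$e^z(e^sD_++D_-)+(e^sD_-+D_+)=(1+e^{z+s})D_++e^s(1+e^{z-s})D_-.$$

Direct calculation gives $(1+e^{z\pm s})D_\pm=\sigma(z)(e^{\pm s}-1)$. The right side is thus $\sigma(z)[(e^s-1)+(1-e^s)]=0$. □

### A.3 The plateau bound

**Reduction to countably many values.** Let $f_N=\lfloor Nf\rfloor/N$. The gap of any fixed pair under $f_N$ converges to its gap under $f$, and eventually has the same sign, ties included. Hence $L(f_N)\to L(f)$ and $C(f_N)\to C(f)$.

For $N\ge2/r$, an adjustment of $f_N$ by at most $r/2$ is an adjustment of $f$ by at most $r$. So $\Delta_{r/2}(f_N)\le\Delta_r(f)+L(f_N)-L(f)$. It suffices to prove, in the setting of A.1, that

$$|R(f)|\le Ks^{-2}\sqrt{\Delta/p},\qquad\text{where } s=r/4,\quad\Delta=\Delta_{2s}(f).$$

**Windows.** Let $\ell=c_0s$, where the absolute constant $c_0\le\frac12$ is chosen below. Put $W_k=[k\ell,(k+1)\ell)$. For an array $b$ and $k\ge j$, define

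$$\|b\|_{kj}=\sup_{|u|,|v|\le1}\Big|\sum_{x\in W_k,\ y\in W_j}b_{xy}v_xu_y\Big|,\qquad A_{kj}=\|a\|_{kj},\qquad d=(k-j)\ell.$$

For a function $g$, write $bg$ for the array $b_{xy}\,g(x-y)$.

**Lemma A1** (Smooth multipliers). *For $g\in C^2[d-\ell,d+\ell]$ we have $\|bg\|_{kj}\le[g]_d\,\|b\|_{kj}$, where*

$$[g]_d=\sup|g|+2\ell\sup|g'|+\ell^2\sup|g''|$$

*and the suprema are over that interval.*

*Proof.* Write $x=k\ell+\xi$ and $y=j\ell+\zeta$. With all integrals over $[0,\ell]$,

$$g(x-y)=g(d)+\int\mathbf 1_{t<\xi}\,g'(d+t)\,dt-\int\mathbf 1_{t'<\zeta}\,g'(d-t')\,dt'-\iint\mathbf 1_{t<\xi}\mathbf 1_{t'<\zeta}\,g''(d+t-t')\,dt\,dt'.$$

Absorb each indicator into $v_x$ or $u_y$. □

**Lemma A2** (Blocks on a plateau). *For a suitable $c_0$ and all $k\ge j$,*

$$A_{kj}\le Ks^{-2}e^{2d}\Big(1+\frac1{d+s}\Big)\Delta.\tag{A2}$$

*Proof.* **Step 1: noise at no cost.** Apply Lemma 1 twice in succession, with centre $c=j\ell$ and indices labelled by the original values $x$. The total displacement satisfies $|h_x|\le2s$, and the expected loss is $L(f)$.

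Let $E$ be the event that both shifts equal $+s$, so that $\Pr(E)\ge\frac14$. Given $E$, the $h_x$ are independent, with laws $\pi_x$ on $\{0,s,2s\}$. For $t=x-c\ge0$,

$$\pi_x(0)=\sigma(-t)^2,\qquad\pi_x(s)\ge\sigma(t)\sigma(-t)\ge e^{-t}/4,\qquad\pi_x(2s)\ge1/4.$$

On $W_j$ all three masses exceed $1/16$. On $W_k$ the last two exceed $e^{-d}/16$.

**Step 2: tilting.** Take $u$ supported on $W_j$ and $v$ supported on $W_k$, both bounded by one. Define signed measures on $(0,s,2s)$ by

$$\nu_x=\tfrac1{32}\big[u_x\,(-1,1,0)+e^{-d}v_x\,(0,-1,1)\big].$$

By Step 1, both $\pi_x+\nu_x$ and $\pi_x-\nu_x$ are probability laws. Modify the random move on $E$ only, by drawing one fair sign and then drawing the $h_x$ independently from $\pi_x\pm\nu_x$.

Since $a_{xx}=0$, only independent pairs enter (A1). The fair sign cancels the terms linear in $\nu$. The expected loss becomes $L(f)-\frac12\Pr(E)\,Q$, where

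$$Q=\sum_{x,y}a_{xy}\iint\sigma(x-y+t-t')\,\nu_x(dt)\,\nu_y(dt').$$

Every outcome has loss at least $L(f)-\Delta$. Therefore $Q\le8\Delta$.

**Step 3: expanding $Q$.** Introduce the odd function

$$m(z)=2\sigma(z)-\sigma(z+s)-\sigma(z-s)=\tanh(z/2)\,\frac{\cosh s-1}{\cosh z+\cosh s}.$$

The two cross terms in $Q$ have kernels $m(x-y+s)$ and $m(x-y-s)$. They contribute equally, because $a$ is antisymmetric and $m$ is odd. Hence

$$1024\,Q=\sum_{x,y}a_{xy}\Big[m(x-y)\big(u_xu_y+e^{-2d}v_xv_y\big)+2e^{-d}m(x-y+s)\,v_xu_y\Big].$$

Taking the supremum over $u$ and $v$ gives

$$\|a\,m(\cdot+s)\|_{kj}\le Ke^{d}\big(\Delta+\|am\|_{jj}+\|am\|_{kk}\big).\tag{A3}$$

**Step 4: removing the kernels.** We have $m(0)=0$. Also $|m'|,|m''|\le Ks^2$, since these are second differences of $\sigma'$ and $\sigma''$. So $[m]_0\le Ks^2\ell$.

By the closed form of $m$, for $y>0$ and $i=0,1,2$,

$$|(1/m)^{(i)}(y)|\le Ks^{-2}e^y(1+1/y)^{i+1}.$$

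If $|y-(d+s)|\le\ell$, then $y\ge(d+s)/2$ and $\ell(1+1/y)\le2$. Thus

$$[1/m(\cdot+s)]_d\le Ks^{-2}e^d\big(1+1/(d+s)\big).$$

Applying Lemma A1 on both sides of (A3), we obtain

$$A_{kj}\le Ks^{-2}e^{2d}\Big(1+\frac1{d+s}\Big)\big(\Delta+s^2\ell\,(A_{jj}+A_{kk})\big),\tag{A4}$$

with $K$ independent of $c_0$.

For $j=k$ this reads $A_{kk}\le Ks^{-3}\Delta+Kc_0A_{kk}$. Choose $c_0$ so that the last coefficient is at most $\frac12$. As $A_{kk}$ is finite, it follows that $A_{kk}\le Ks^{-3}\Delta$. Substitution in (A4) proves (A2). □

*Proof of Theorem 1.* Put $b_{xy}=a_{xy}\sigma(y-x)$, so that $R(f)=\sum_{x>y}b_{xy}$. Lemma A1 gives $\|b\|_{kj}\le Ke^{-d}A_{kj}$. Let $M_k=\mu(W_k)$, so that $\sum_kM_k=1$.

**Pairs in different windows.** Fix $k>j$, and put $V=\Delta/s^2$ and $Y=\max(M_j,M_k)^2/p$. By (A2) and the trivial bound $A_{kj}\le Y$, this block contributes at most

$$K\min\{Ve^d(1+1/d),\ Ye^{-d}\}$$

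in absolute value. Charge the block to its heavier window. A window $W_i$ is charged at most twice for each $d\in\{\ell,2\ell,\dots\}$, always with $Y=M_i^2/p$. We may assume $V,Y>0$.

For $d\le1$ the minimum is at most $\sqrt{2VY/d}$. For $d>1$ it is at most $2\sqrt{VY}e^{-|d-d_0|}$, where $e^{2d_0}=Y/V$. Each range sums to at most $K\sqrt{VY}/\ell$. The total over all windows is therefore at most

$$K\sum_i\frac{M_i}{\ell s}\sqrt{\Delta/p}\le Ks^{-2}\sqrt{\Delta/p}.$$

**Pairs in one window.** Suppose $M_k>0$. Divide the values in $W_k$ into $N$ consecutive bins, giving $x$ the label $\lfloor N\mu([k\ell,x))/M_k\rfloor$.

For each $x$, the smaller values in its bin have total mass at most $M_k/N$. Pairs sharing a bin thus contribute at most $M_k^2/(pN)$. The other pairs with $x>y$ form at most $N-1$ rectangles, each contributing at most $\|b\|_{kk}$. Optimizing over $N$,

$$\Big|\sum_{x>y\text{ in }W_k}b_{xy}\Big|\le2M_k\sqrt{\|b\|_{kk}/p}\le KM_k\,s^{-3/2}\sqrt{\Delta/p}.$$

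Summing over $k$ completes the proof. □

### A.4 Sharpness

*Proof of Proposition 1.* Let $X$ be uniform on $[0,M]$, let $T=M+1-X$ be uncensored, and take $f(x)=x$. Then $C(f)=1$, and as $M\to\infty$,

$$R(f)=\frac2{M^2}\int_0^M(M-z)\,\sigma(-z)\,dz\sim\frac{2\log2}M.$$

Suppose $|g(x)-x|\le r$, and let $g^*$ be the nondecreasing rearrangement of $g$. Rearrangement preserves pointwise inequalities, so $|g^*(x)-x|\le r$. Moreover $L(g)\ge\mathbb E\,\sigma(-|g(X)-g(X')|)=L(g^*)$.

The function $\sigma(-z)$ is convex on $[0,\infty)$. Integrating its tangent inequality over pairs gives

$$L(g^*)\ge L(f)-\frac2{M^2}\int_0^M\big(g^*(x)-x\big)\big(\sigma(x)-\sigma(M-x)\big)\,dx.$$

Now $|\sigma(x)-\sigma(M-x)|\le\sigma(-x)+\sigma(x-M)$, whose integral is at most $2\log2$. Hence $\Delta_r(f)\le4r\log2/M^2$, and the claim follows. □

### A.5 Finite populations

**Lemma A3.** *(i) For each link, almost every antisymmetric matrix is generic. (ii) Every nonzero antisymmetric matrix has a positive multiple arising from an uncensored distribution.*

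*Proof.* (i) Fix $S$. The map $(f,a)\mapsto\nabla L_{F,S}(f)$, with $f\in\mathbb R^S/\mathbb R\mathbf 1$, is $C^1$ and takes values in the vectors of sum zero. It is linear and surjective in $a$, because $F'>0$. Its zero set is therefore a $C^1$ manifold of the same dimension as the space of matrices.

The projection of this manifold onto $a$ is singular exactly at the degenerate critical points. Sard's theorem for $C^1$ maps between manifolds of equal dimension says that the singular values form a null set. Take the union over $S$.

(ii) For a permutation $\rho$, put $s^\rho_{ij}=\operatorname{sgn}(\rho(j)-\rho(i))$. Adjacent transpositions show that these matrices span the antisymmetric matrices, and reversing $\rho$ negates $s^\rho$. So $a=\sum_\rho c_\rho s^\rho$ with all $c_\rho\ge0$.

Let $X$ be uniform. Let each subject independently draw $\rho$ with probability proportional to $\sqrt{c_\rho}$. Number the permutations by distinct positive integers $N(\rho)$, and set $T=nN(\rho)+\rho(X)+U$ with $U$ uniform on $(0,1)$. Pairs drawing different permutations contribute equally to $w_{ij}$ and $w_{ji}$. The remaining pairs make $w_{ij}-w_{ji}$ a positive multiple of $\sum_\rho c_\rho s^\rho_{ij}$. □

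Positive multiples of $a$ have the same critical points, the same local minima and the same genericity.

### A.6 Variograms clear the near ties

*Proof of Theorem 2(i).* **Step 1: no stable critical point.** Fix $S$ and $f$, and write $z_{ij}=f_i-f_j$. Choose vectors with $\|v_i-v_j\|^2=\gamma_F(z_{ij})$, and let $u^k\in\mathbb R^S$ list their $k$th coordinates. Since $-F''(z)\gamma_F(z)=zF'(z)$ for all $z$,

$$\sum_k\nabla^2L_{F,S}[u^k,u^k]=\sum_{i<j}a_{ij}z_{ij}F'(z_{ij})=-\langle\nabla L_{F,S},f\rangle.$$

Suppose $f$ is critical and the Hessian is positive definite modulo constants. Then every $u^k$ is constant. As $\gamma_F>0$ away from zero, $f$ is constant too. But then the Hessian vanishes, because $F''(0)=0$, which is a contradiction. For generic $a$, the Hessian at every critical point thus has a negative eigenvalue.

**Step 2: the gaps converge in $[-\infty,\infty]$.** Each step of (2) lowers the bounded function $\mathcal L$ by at least $\frac\eta2\|\nabla\mathcal L\|^2$. So the steps tend to zero. Since $\Phi^\top$ is injective, $\nabla L_F\to0$ along the trajectory.

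The arrays $(F(f_i-f_j))_{ij}$ lie in a compact cube and have increments tending to zero. Their set of limit points is therefore connected.

At a limit point, having a finite gap is an equivalence relation on the indices. Call its classes clusters. Because $F'(\pm\infty)=0$, the gaps within a cluster $S$ of size at least two are those of a critical point of $L_{F,S}$. By genericity these critical points are isolated modulo constants. Over all trajectories there are thus only countably many possible limit points. A connected countable metric space has at most one point, so every trajectory has a limit.

**Step 3: a finite gap attracts only a null set.** Fix the limit of some trajectory, and suppose it has a cluster of size at least two. Since $F''(\pm\infty)=0$, the Hessian of $\mathcal L$ converges to $B=\Phi^\top H\Phi$, where $H$ is block diagonal with the cluster Hessians as blocks. We have $\|B\|\le\Lambda$. By Step 1 and the surjectivity of $\Phi$, the matrix $B$ has a negative eigenvalue.

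Let $\Pi$ be the orthogonal projection onto its negative eigenspaces, and let $-\beta$ be its negative eigenvalue nearest zero. Let $\mathcal U$ consist of those $\theta$ for which:

- each gap within a cluster is within $\epsilon$ of its limit;
- each other gap has its limiting sign and exceeds $1/\epsilon$ in magnitude.

This set is convex. For small $\epsilon$ we have $\|\nabla^2\mathcal L-B\|\le\beta/8$ on it. Also $\Pi\theta$ is bounded on $\mathcal U$, because $\|\Pi\theta\|\le\|B\theta\|/\beta$ and $B\theta$ is a linear function of the gaps within clusters.

Let $e_t$ be the difference of two trajectories that stay in $\mathcal U$. Then

$$\|e_{t+1}-(I-\eta B)e_t\|\le\eta\beta\|e_t\|/8.$$

Put $x_t=\|\Pi e_t\|$ and $y_t=\|(I-\Pi)e_t\|$. On the kernel of $\Pi$, the eigenvalues of $I-\eta B$ lie in $[0,1]$. So $y_t\le x_t$ implies

$$x_{t+1}\ge(1+\tfrac34\eta\beta)\,x_t,\qquad y_{t+1}\le(1+\tfrac14\eta\beta)\,x_t\le x_{t+1}.$$

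As $x_t$ is bounded, $e_0$ cannot be a nonzero vector in the range of $\Pi$. Fix a direction in that range. The Borel set of starts that stay in $\mathcal U$ meets each line in this direction at most once, so it is null by Fubini's theorem.

The update map shrinks distances by a factor no smaller than $1-\eta\Lambda>0$. It therefore has a Lipschitz inverse, and preimages of null sets are null. So the starts that eventually stay in $\mathcal U$ also form a null set.

Take the union over the countably many limits. For almost every start all clusters are singletons, so every gap diverges and $R\to0$ by (1). □

### A.7 Every other link has a trap

*Proof of Theorem 2(ii).* Assume that, for every $n$ and every antisymmetric $a$, no score with distinct coordinates is a nondegenerate local minimum of $L_F$. Steps 1 to 3 show that $\gamma_F$ is then a variogram. Note that $q$ is continuous, odd and positive on $(0,\infty)$.

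**Step 1: duality.** Fix distinct scores $x_1,\dots,x_n$, and put $c_{ij}=a_{ij}F'(x_i-x_j)$. The score is critical exactly when the antisymmetric matrix $c$ has zero row sums. Its Hessian is the quadratic form

$$u\mapsto\sum_{i<j}c_{ij}\,q(x_i-x_j)(u_i-u_j)^2.$$

As $c$ ranges over such matrices, these forms fill a linear subspace. By assumption it misses the open cone of positive definite forms on $\mathbb R^n/\mathbb R\mathbf 1$. Separation gives a nonzero functional $Q\mapsto\sum_kQ(u^k)$ that vanishes on the subspace.

Put $D_{ij}=\sum_k(u_i^k-u_j^k)^2$, a nonzero matrix of squared Euclidean distances. Taking $c$ to be a unit flow around a triangle gives

$$q(x_i-x_j)D_{ij}+q(x_j-x_k)D_{jk}+q(x_k-x_i)D_{ki}=0.$$

**Step 2: a self-similar solution on a lattice.** There are arbitrarily small $\alpha>0$ with $q(\alpha)\ne q(2\alpha)$. Otherwise repeated halving would give $q(\alpha)=q(0)=0$ for small $\alpha$. Fix such an $\alpha$, take $x_i=i\alpha$, and write $d_i=D_{i,i+1}$. The triangle relations yield

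$$q(x_j-x_i)\,D_{ij}=q(\alpha)\sum_{k=i}^{j-1}d_k\qquad(i<j).\tag{A5}$$

The Cauchy-Schwarz inequality gives $|D_{i-1,i+1}-d_{i-1}-d_i|\le2\sqrt{d_{i-1}d_i}$. With (A5), this becomes

$$\Big|\frac{q(\alpha)}{q(2\alpha)}-1\Big|\,(d_{i-1}+d_i)\le2\sqrt{d_{i-1}d_i}.$$

Consecutive $d_i$ are therefore within a factor $M$ of each other, where $M$ depends only on $F$ and $\alpha$. All are positive, since $D\ne0$.

Let $\mathcal D$ be the set of arrays on $\mathbb Z^2$ that satisfy (A5), have $d_0=1$, and restrict to squared Euclidean distances on every finite set. It is convex and closed under pointwise limits. The bounds $M^{-|i|}\le d_i\le M^{|i|}$ make it compact in the product topology. It is nonempty, as it contains a subsequential limit of normalized solutions on $\{-N,\dots,N\}$.

The Schauder-Tychonoff theorem says that a continuous self-map of a nonempty compact convex set in a locally convex space has a fixed point. Apply it to $D\mapsto(D_{i+1,j+1}/d_1)_{ij}$. We obtain $D\in\mathcal D$ and $\lambda\in\mathbb R$ with

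$$D_{i+1,j+1}=e^{2\lambda\alpha}D_{ij}.$$

Replacing $D_{ij}$ by $D_{1-i,1-j}$ if necessary, we may take $\lambda\ge0$.

**Step 3: recovering the variogram.** If $\lambda=0$, then (A5) says that $\gamma_F(x_j-x_i)$ is a positive multiple of $D_{ij}$.

Suppose $\lambda>0$, and realize $D_{ij}=\|v_i-v_j\|^2$ in a Hilbert space. Since $\sum_{i<0}\sqrt{d_i}<\infty$, the $v_i$ converge as $i\to-\infty$. Place the origin at their limit. Self-similarity then gives $\|v_j\|^2=b\,e^{2\lambda x_j}$ for some $b>0$.

Let $e_j=v_j/\|v_j\|$ and $z=x_j-x_i\ne0$. Expanding the squared distance, and separately summing (A5), gives

$$D_{ij}=2b\,e^{\lambda(x_i+x_j)}\big(\cosh\lambda z-\langle e_i,e_j\rangle\big)=b'\,e^{\lambda(x_i+x_j)}\,\frac{\sinh\lambda z}{q(z)}$$

for a constant $b'>0$. Consequently $\gamma_F(z)$ is a fixed positive multiple of

$$\big(\lambda z\coth\lambda z-1\big)+\Big(1-\langle e_i,e_j\rangle\,\frac{\lambda z}{\sinh\lambda z}\Big).\tag{A6}$$

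We use two identities, with integrals over $\mathbb R$ and $\zeta=x-y$:

$$\zeta\coth\zeta-1=\frac14\int\big(\tanh(x-t)-\tanh(y-t)\big)^2dt,\tag{A7}$$

$$\frac\zeta{\sinh\zeta}=\frac12\int\operatorname{sech}(x-t)\operatorname{sech}(y-t)\,dt.\tag{A8}$$

To check them, put $A=\tanh(x-t)$ and $B=\tanh(y-t)$. Then $\int(A-B)\,dt=2\zeta$ and $\int(1-A^2)\,dt=\int(1-B^2)\,dt=2$, while

$$A-B=(1-AB)\tanh\zeta=\sinh\zeta\,\operatorname{sech}(x-t)\operatorname{sech}(y-t).$$

By (A7), the first term of (A6) is a squared Hilbert distance. By (A8), the second equals $\frac12\|e_i\otimes\omega_i-e_j\otimes\omega_j\|^2$, where $\omega_i=\operatorname{sech}(\lambda x_i-\cdot)/\sqrt2$ is a unit vector in $L^2(\mathbb R)$.

In both cases $\gamma_F$ gives squared Euclidean distances on every finite subset of $\alpha\mathbb Z$. Approximate any distinct reals by lattice points and let $\alpha\to0$ through admissible values. The function $\gamma_F$ is continuous away from zero, and the cone of squared distance matrices is closed. Hence $\gamma_F$ is a variogram.

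**Step 4: a trap with nonzero residual.** If $\gamma_F$ is not a variogram, some matrix $a^0$ must therefore have a nondegenerate local minimum with distinct scores. Fix the sum of the scores. By the implicit function theorem, the minimum persists as a $C^1$ function $f(a)$ near $a^0$, with the same ordering.

The score $f(a)$ is critical for $L_F$, and $C$ is locally constant in $f$. Differentiating (1) thus gives, for $f_i>f_j$,

$$\frac{\partial}{\partial a_{ij}}R(f(a))=F(f_j-f_i)>0.$$

So $R(f(a))\neq0$ on a nonempty open set of matrices. By Lemma A3, this set contains a generic matrix, and a positive multiple of it arises from an uncensored distribution.

For $\Phi=I$, the update (2) is a contraction near this minimum modulo constants. The residual therefore converges to a nonzero value from an open set of starts. □

*Proof of Corollary 2.* A variogram satisfies $\sum_{i,j}c_ic_j\gamma(x_i-x_j)\le0$ whenever $\sum_ic_i=0$. Put weight $1$ on $N$ distinct points near $0$, and weight $-1$ on $N$ distinct points near $z>0$. Shrinking both groups gives $N(N-1)\gamma_F(0+)\le N^2\gamma_F(z)$.

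Here $\gamma_F(0+)=1/\kappa$, which is therefore finite. Letting $N\to\infty$ gives $q(z)\le\kappa z$. Integrating $q=-(\log F')'$ finishes the proof. □

### A.8 The exact rate

*Proof of Theorem 3.* Dividing scores by $\tau$ replaces $\eta$ by $\eta/\tau^2$, so let $\tau=1$. By Theorem 2(i), we may label the scores so that every gap $z_k=f_k-f_{k+1}$ tends to $+\infty$. Genericity for two-element sets gives $a_{k,k+1}\ne0$. Set $J_0=J_n=0$ and

$$J_k=\sum_{i\le k<j}a_{ij}\,\sigma'(f_i-f_j)=(1+o(1))\,a_{k,k+1}e^{-z_k}\qquad(1\le k<n).$$

One step adds $\eta J_k$ to $f_1+\dots+f_k$. The total of all scores is conserved, so this partial sum tends to $+\infty$. Hence $a_{k,k+1}>0$. Under transitivity, $a_{ij}>0$ for all $i<j$, and the ordering maximizes

$$C=\tfrac12+\tfrac12\sum_{i<j}a_{ij}\operatorname{sgn}(f_i-f_j).$$

Put $y_k=k(n-k)/2$, so that $y_{k-1}+y_{k+1}=2y_k-1$. Let $U_k=y_ke^{z_k}/a_{k,k+1}$. Then $U_k\to\infty$ and $J_k=(1+o(1))\,y_k/U_k$. One step replaces $U_k$ by

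$$U_k^+=U_k\exp\big(\eta(2J_k-J_{k-1}-J_{k+1})\big).$$

Let $\underline U$ and $\overline U$ be the smallest and largest $U_k$, and fix $0<\epsilon<1$. Eventually each $J_k$ is within a factor $1\pm\epsilon$ of $y_k/U_k$. For $c>0$, the function $U\mapsto Ue^{c/U}$ increases on $U>c$. For all large $t$ and every $k$, it follows that

$$U_k^+\ge\underline U\exp\Big(\frac{\eta\,[2(1-\epsilon)y_k-(1+\epsilon)(2y_k-1)]}{\underline U}\Big)\ge\underline U+\eta(1-\epsilon n^2),$$

$$U_k^+\le\overline U\exp\Big(\frac{\eta\,[2(1+\epsilon)y_k-(1-\epsilon)(2y_k-1)]}{\overline U}\Big)\le\overline U+\eta(1+\epsilon n^2)+o(1).$$

Since $\epsilon$ is arbitrary, $U_k\sim\eta t$ for every $k$. Nonadjacent pairs are of lower order in (1), so

$$R\sim\sum_{k=1}^{n-1}a_{k,k+1}e^{-z_k}=\sum_{k=1}^{n-1}\frac{y_k}{U_k}\sim\frac1{\eta t}\sum_{k=1}^{n-1}\frac{k(n-k)}2=\frac{n(n^2-1)}{12\,\eta\,t}.\qquad\square$$
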